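# The exact price of value-sensitive and poisoning-proof aggregation for federated learning with smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Model aggregation; Data heterogeneity; Byzantine clients; Communication complexity

## Abstract

Value-sensitive aggregation in Federated Learning (FL) favors the clients that report a high loss, and an attacker can always report one. We determine the cost of being both value-sensitive and poisoning-proof. In our model the honest losses are $L$-smooth and $\mu$-strongly convex but otherwise unrelated, up to $f$ clients are Byzantine, and the server has no trusted data. The goal is to match the best log-sum-exp or worst-client loss of the honest clients over a ball of radius $R$, after $m$ of them are excused.

With unlimited communication, $m=f$ is necessary and sufficient. We prove that with polynomial communication the answer is $m=\lceil\kappa\rceil f$, up to an additive $O(\log f)$, for every fixed condition number $\kappa=L/\mu>1$. More generally, for a fixed ratio $m/f\ge1$, the optimal error with polynomial communication is exactly $\frac{R^2}{2}\big(L/\lfloor m/f\rfloor-\mu\big)_+$.

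The upper bound comes from a new aggregation rule, FedCMA. It collects one loss and one full gradient from every client in each round, and its server computation is exponential in $f$. The lower bound is unconditional and covers all randomized protocols, with unlimited local training.

## 1. Introduction

In FL, a server trains one model from the updates of many clients. When their data differ, averaging can neglect the clients that the model serves worst. Zeng et al. [20] proposed FedVSA as a remedy. Each client reports its *inference loss*, the loss of the current global model on its data, and the server weights the updates by a softmax of these numbers. This corresponds to the objective $\ln\sum_i e^{F_i(w)}$. They note that attackers can exploit the rule, and they add a detection mechanism. The mechanism is tested experimentally, and their convergence analysis has no attackers.

Existing theory does not say how far the two goals are compatible. Robust aggregation is mostly analyzed for the mean loss, under a bound on how much honest gradients differ, and its error has a floor that grows with that bound [1,6,8]. Such rules suppress unusual clients, which are the clients that a value-sensitive objective is meant to serve.

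In this paper, we assume no similarity between honest clients and ask how many of them must be given up for each attacker. There are two challenges:

- **Reports cannot be verified.** Any $f$ clients might be the attackers. Training one model for every possibility takes $\binom nf$ runs.
- **Clients can do more than send gradients.** They can train locally and encode anything in their messages. A convincing lower bound must therefore cover every protocol.

Our contributions hold for smooth convex honest losses, for the log-sum-exp objective at every temperature, and for the worst-client objective.

- We design FedCMA (Coalition-Mixing Aggregation). It excuses $kf$ clients and has error at most $\frac{R^2}{2}(L/k-\mu)_++\frac{LR^2}{2T}$ after $T$ rounds with full participation. The bound does not depend on the heterogeneity, the dimension or the number of clients. For $k\ge\kappa$ there is no error floor.
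- We prove a matching lower bound. For fixed $k<\kappa$, beating this floor while excusing $(k+1)f-\Delta$ clients takes $2^{\Delta}$ bits, whenever $\Delta$ lies between a constant and $f$. The number of clients and the dimension are polynomial in $f$. Thus one attacker costs $\lceil\kappa\rceil$ honest clients, including the rounding.
- For $\mu>0$, excusing at most $36\kappa f$ clients gives error $\varepsilon$ in $O(\sqrt\kappa\log(2+\mu R^2/\varepsilon))$ rounds. This is the rate of Nesterov's method without attackers.

## 2. Related work

### 2.1. Value-sensitive objectives in FL

The objective of FedVSA is a form of tilted risk [9]. Its limit at infinite tilt is the worst-client objective of agnostic FL [12]. H-nobs [21] combines fairness weighting with norm screening. FUSE [19] screens loss-weighted updates with trusted data, under a label-skew model. We use neither trusted data nor a model of the heterogeneity.

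### 2.2. Threats against FL

**Bounded heterogeneity.** For the mean loss, gradient dissimilarity $G$ forces an error of order $fG^2/(n\mu)$ [1,8]. This floor can be reached at an accelerated rate when $f/n$ is small enough [6]. Exact minimization requires a redundancy condition on the honest losses [7].

**Arbitrary heterogeneity.** For scalar models, Su and Vaidya [18] minimize a weighted honest loss in which some honest clients may get no weight. The closest work is by Liu and Vaidya [11]. For the worst-client objective they minimize the $(f+1)$-st largest cost, which serves all but $f$ honest clients. Our benchmark extends theirs to $m\ge f$. Theorem 2 shows that their guarantee needs exponential communication in high dimension, for every $\kappa>1$.

### 2.3. Origins of the techniques

**Upper bound.** We combine Nesterov's gradient mapping for minimax problems, and its acceleration [13], with Maurey's sampling argument [16]. A factor of order $\kappa$ also appears in sparse convex optimization [3,17], where it is conditionally necessary for polynomial time, up to factors $\kappa^{o(1)}$ [10]. Those results concern the support of a vector for a single objective.

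**Lower bound.** We reduce from multiparty set disjointness [4] over a large random family, as Nisan [15] did for set packing. Grouping code symbols along an expanding graph is an idea of Alon et al. [2]. We use it to force the number of clients excused per attacker to be an integer.

## 3. Observations

### 3.1. Some honest clients must be excused

The following is a standard two-worlds argument. In one dimension, let $f$ clients have loss $\frac\mu2w^2+M(R+w)$, let another $f$ have loss $\frac\mu2w^2+M(R-w)$, and let the rest have loss $\frac\mu2w^2$.

Either of the first two groups could be the attackers, and the server cannot tell which. In both cases one of the points $\pm R$ gives every honest client the loss $\mu R^2/2$. Yet every output gives one of the two groups a loss of at least $MR$. Since $M$ is arbitrary, no bounded error is possible unless $f$ honest clients are excused.

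### 3.2. Averaging a few hypotheses pays for curvature

This subsection is informal. After one round at a point $z$, each guess of the attackers proposes a next model. Suppose the proposals lie at distance $r$ from $z$.

If they point in a common direction, the server can move that way without knowing which guess is right. If they cancel, the average of $k$ of them lies at distance about $r/\sqrt k$ from $z$. Smoothness charges $Lr^2/(2k)$ for moving there, while strong convexity gives a credit of $\mu r^2/2$. The credit covers the charge when $k\ge\kappa$. The average then serves every client that none of the $k$ guesses accuses.

## 4. Problem statement

### 4.1. Learning problem without attackers

There are $n$ clients, and client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$. Write $F(w)=(F_i(w))_i$. For a set $S$ of clients and a tilt $\tau\in(0,\infty]$, define
$$\Phi_S(\ell)=\frac1\tau\ln\sum_{i\in S}e^{\tau \ell_i}.$$
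For $\tau=\infty$ this means $\max_{i\in S}\ell_i$, and we set $1/\tau=0$. FedVSA uses $\tau=1$.

The function $\Phi_S$ is convex. It is nondecreasing in each coordinate and in the set $S$. Adding a constant to every coordinate adds that constant to $\Phi_S$.

### 4.2. Learning problem with attackers

An unknown set $H$ of at least $n-f$ clients is honest. The others may collude and send anything. Let $W=\{w:\|w\|\le R\}$, and let
$$\Phi^*=\min_{u\in W}\Phi_H(F(u)).$$
We assume $n>m+f$ throughout.

**Definition 1** *(Error with $m$ excused clients).*
$$\mathrm{err}_m(w)=\min_{D\subseteq H,\ |D|\le m}\Phi_{H\setminus D}(F(w))-\Phi^*.$$

For $\tau=\infty$, error $\varepsilon$ means that all but $m$ honest clients have loss at most $\Phi^*+\varepsilon$.

**Assumption 1** *(Smoothness and convexity).* There are $0\le\mu<L$ such that, for all $i\in H$ and all $x,y$,
$$\tfrac\mu2\|y-x\|^2\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$
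We put $\kappa=L/\mu$, with $\kappa=\infty$ if $\mu=0$.

To count bits, let $B\ge1$ be a known number with $|F_i(0)|,\|\nabla F_i(0)\|\le2^B$ for $i\in H$. It affects only the length of the messages.

**Definition 2** *(Protocols).* The parties write bits on a shared blackboard, whose content determines the next speaker. They may use shared randomness and unlimited computation. The server has no data and outputs a model $\hat w\in\mathbb R^d$.

A protocol *attains error* $\varepsilon$ if $\mathrm{err}_m(\hat w)\le\varepsilon$ with probability at least $2/3$, for all admissible losses and all attacks. A protocol defined for all $n,f,d,B$ is *efficient* if its worst-case number of bits is polynomial in $n,d,B$, for fixed $\mu,L,R,\tau,\varepsilon$.

This model includes ordinary server–client FL with any amount of local training.

### 4.3. Property analysis

For an integer $k\ge1$, define
$$E(k)=\frac{R^2}{2}\Big(\frac Lk-\mu\Big)_+ .$$

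**Theorem 1** *(Convergence of FedCMA).* *Let Assumption 1 hold, let $k\ge1$ be an integer, and put $\gamma=\frac{L-L/k}{L-\mu}$. After $T$ rounds, under any attack, Algorithm 1 outputs $\hat w$ with*
$$\mathrm{err}_{kf}(\hat w)\le\frac{(L-\mu)R^2}{2\sum_{t=0}^{T-1}\gamma^t}\le E(k)+\frac{LR^2}{2T}.$$
*If $k>\kappa$, then $\gamma>1$ and the first bound decreases geometrically. For every $\varepsilon>0$, a version with rounded messages is efficient and attains error $E(k)+\varepsilon$.*

**Proof.** Each round either certifies a good model or controls the next distance to the optimum. See Appendix A.1. □

**Theorem 2** *(Lower bound for all protocols).* *Fix $\mu,L,R,\tau$, an integer $k$ with $1\le k<\kappa$, and $0<\varepsilon<E(k)$. There is a constant $C$, depending only on these, with the following property. Let $m=(k+1)f-\Delta$, where $C\le\Delta\le f$. Then there are*
$$n,d\le Cf(f/\Delta)^C,\qquad B\le C\log f,$$
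*for which every protocol that attains error $\varepsilon$ under Assumption 1 uses at least $2^\Delta$ bits. This holds even if the attackers only run the protocol faithfully on false losses.*

**Proof.** A good output must reveal a codeword shared by several groups of honest clients. This solves set disjointness. See Appendix A.2. □

**Corollary 1** *(The exact price).* *Fix $\mu,L,R,\tau$, and let Assumption 1 hold.*

1. *Let $m=\lfloor\rho f\rfloor$ for a fixed real $\rho\ge1$. The infimum of the errors $\varepsilon>0$ attained by efficient protocols is $E(\lfloor\rho\rfloor)$.*
2. *Let $\mu>0$. With $m=\lceil\kappa\rceil f$, every $\varepsilon>0$ is attained efficiently. Conversely, if an efficient protocol with $m=m(f)$ attains an error $0<\varepsilon<E(\lceil\kappa\rceil-1)$, then $m(f)\ge\lceil\kappa\rceil f-O(\log f)$.*

**Proof.** The error is nonincreasing in $m$, so Theorem 1 gives both upper bounds.

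For the lower bound in part 1, take $k=\lfloor\rho\rfloor$ and assume $E(k)>0$. Then $\Delta\ge(k+1-\rho)f$. Theorem 2 gives $2^{\Omega(f)}$ bits with $n,d=O(f)$.

For part 2, take $k=\lceil\kappa\rceil-1$ and $\Delta=\min\{f,\lceil\kappa\rceil f-m(f)\}$. If $\Delta\ge C$, Theorem 2 and efficiency give $2^\Delta\le f^{O(1)}$. Hence $\Delta=O(\log f)$, and for large $f$ the minimum is its second term. □

**Theorem 3** *(Acceleration).* *Let Assumption 1 hold. One phase of Algorithm 3 with length $b$ takes $b$ rounds and gives*
$$\mathrm{err}_{b^2f}\le 2eLR^2/b^2 .$$
*If $\mu>0$ and $b=\lceil5\sqrt\kappa\rceil$, then $b^2\le36\kappa$, and $J$ phases give*
$$\mathrm{err}_{b^2f}\le\frac{\mu R^2}{4(2^J-1)} .$$

**Proof.** See Appendix A.3. □

## 5. Design of FedCMA

### 5.1. Overview of the framework

In each round the server broadcasts a point $z$. Client $i$ returns its inference loss and its gradient, which together describe the tangent
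$$\ell_i(x)=F_i(z)+\langle\nabla F_i(z),x-z\rangle .$$
An attacker may return any affine function. A missing or malformed report is replaced by $0$.

From these reports the server computes a candidate model $w$, a set $D$ of excused clients, a number $V$, and the next broadcast point. The number $V$ is a *certificate*: it bounds $\Phi_{H\setminus D}(F(w))$ whatever the attackers sent. The set $D$ is chosen afresh in each round.

> **Algorithm 1: FedCMA training process.**
> 1. Set $z_0=0$.
> 2. For $t=0,\dots,T-1$: broadcast $z_t$, collect $\ell=(\ell_1,\dots,\ell_n)$, and set $(w_t,D_t,V_t,z_{t+1})=\mathrm{Mix}(\ell,z_t,L,k)$.
> 3. Return the model $w_t$ with the smallest $V_t$.

### 5.2. Coalition-mixing aggregation

A *coalition* is a set of exactly $n-f$ clients.

> **Algorithm 2: Function Mix$(\ell,z,\Lambda,k)$.**
> 1. Put $\Lambda'=\Lambda(1-1/k)$. For each coalition $S$ and each $y\in\mathbb R^d$, define
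> $$\Psi_S(y)=\min_{x:\ z+x\in W}\Big\{\Phi_S(\ell(z+x))+\frac{\Lambda}{2k}\|x\|^2+\Lambda'\langle y,x\rangle\Big\}.$$
> Let $x_S(y)$ be the unique minimizer.
> 2. Find $y$ and a probability vector $\lambda$, supported on the coalitions that minimize $\Psi_S(y)$, such that $y=\sum_S\lambda_Sx_S(y)$. Write $x_S=x_S(y)$.
> 3. Choose $S_1,\dots,S_k$ in the support of $\lambda$, with repetitions allowed, to minimize
> $$\frac1k\sum_{j=1}^k\Phi_{S_j}(\ell(z+x_{S_j}))+\frac\Lambda2\|\bar x\|^2,\qquad \bar x=\frac1k\sum_{j=1}^kx_{S_j}.$$
> 4. Return $w=z+\bar x$, $\ D=[n]\setminus\bigcap_jS_j$, $\ V=\min_S\Psi_S(y)-\frac{\Lambda'}2\|y\|^2$, and $z^+=z+y$.

Lemma 1 shows that step 2 is always possible.

The rule is a relative of softmax aggregation. Suppose that $\tau<\infty$, $\Lambda=L$, and the constraint $W$ is inactive. Averaging the optimality conditions of step 1 over $\lambda$ gives
$$z^+=\sum_ip_i\,\big(z-\nabla\ell_i/L\big),\qquad p=\sum_S\lambda_S\,\mathrm{softmax}_S\big(\tau\ell(z+x_S)\big).$$
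So the next broadcast point is a weighted average of one-step local models, and the weights are a mixture of softmax vectors.

### 5.3. Accelerated training

> **Algorithm 3: One phase of length $b$, started at $z_0\in W$.**
> 1. Set $A_0=0$ and $w_0=z_0$. Put $\beta_t=(1-1/b)^{t-1}$.
> 2. For $t=1,\dots,b$:
>    - Let $a_t>0$ solve $a_t^2=\beta_t(A_{t-1}+a_t)$, and put $A_t=A_{t-1}+a_t$.
>    - Broadcast $c_t=(A_{t-1}w_{t-1}+a_tz_{t-1})/A_t$ and collect the tangents $\ell$ at $c_t$.
>    - Set $(x_t,D_t,V_t,z_t)=\mathrm{Mix}(\ell,z_{t-1},La_t/A_t,b)$.
>    - Set $w_t=(A_{t-1}w_{t-1}+a_tx_t)/A_t$.
> 3. Return the model $w_b$, the certificate $\bar V=\sum_ta_tV_t/A_b$, and the point $\bar c=\sum_ta_tc_t/A_b$.

The first phase starts at $0$, and each later phase starts at the previous $\bar c$. The final output is the model with the smallest certificate.

## 6. Discussion

### 6.1. Overheads

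Each client uploads $d+1$ numbers per round, as in FedVSA. The server examines $\binom nf$ coalitions. Under arbitrary heterogeneity, superpolynomial computation cannot be avoided unless P = NP.

**Proposition 1.** *Fix $k\ge1$ and rational $\mu,R,1/\tau$. Unless P = NP, no deterministic polynomial-time algorithm guarantees $\mathrm{err}_{kf}\le1$. This holds even when every loss is given explicitly as $\frac\mu2\|w\|^2$ plus an affine function.*

**Proof.** Take a hitting set instance on $[d]$ with a solution of size $f$, and put $\alpha=R/f$. Element $j$ has one client with affine part $Mw_j/\alpha$. Each set $P$ has $(k+1)f+1$ clients with affine part $M(1-\sum_{j\in P}w_j/\alpha)$.

Let the element clients of the solution be the attackers. Evaluating at $\alpha$ times the indicator of the solution gives $\Phi^*\le\mu R^2/2+(\ln n)/\tau$. Choose an integer $M\ge4d(1+\mu R^2/2+(\ln n)/\tau)$.

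If $\mathrm{err}_{kf}(\hat w)\le1$, every honest client that is not excused has affine part at most $M/(4d)$. Hence $\{j:\hat w_j/\alpha>1/(4d)\}$ meets every set and has at most $(k+1)f$ elements. Trying all $f$ approximates hitting set within the factor $k+1$, which is NP-hard [5]. □

### 6.2. Communication just below a threshold

The exponent in Theorem 2 is optimal up to a factor $O(\log n)$. Let $m=(k+1)f-\Delta$ with $1\le\Delta\le f$, and put $g=\lceil\Delta/k\rceil$. For every set $G$ of $g$ clients, run FedCMA on the other clients with parameters $f-g$ and $k+1$. Return the model with the smallest certificate.

Each run excuses at most $g+(k+1)(f-g)\le m$ clients, and the certificates are valid in every run. In some run at most $f-g$ attackers remain, so Theorem 1 applies to it. Thus $\binom ng\le n^\Delta$ efficient runs attain error $E(k+1)+\varepsilon$.

### 6.3. Scope of the results

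The upper bounds use convex losses, full participation and accurate gradients. They promise nothing to the excused clients, although the server knows who these are.

The lower bound is a worst-case statement in growing dimension. Its hard losses have exponentially long descriptions. This is necessary, since otherwise the clients could upload them. It does not cover a server with a trusted validation set.

## 7. Conclusion

For smooth, strongly convex losses, aggregation can be value-sensitive and poisoning-proof under arbitrary heterogeneity. With polynomial communication, the price is $\lceil\kappa\rceil$ honest clients per attacker. At a smaller fixed ratio $m/f\ge1$, the best error is $E(\lfloor m/f\rfloor)$. Inference losses and gradients suffice to reach these limits, and no amount of local training improves them.

## Appendix A. Details of the property analysis

### A.1. The proof of Theorem 1

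#### A.1.1. Key lemma

**Lemma 1** *(One aggregation step).* *For all affine $\ell_1,\dots,\ell_n$, all $z\in W$, $\Lambda>0$ and $k\ge1$, Mix is well defined. It returns $w,z^+\in W$ and $|D|\le kf$, and*
$$\Phi_{[n]\setminus D}(\ell(w))+\tfrac\Lambda2\|w-z\|^2\le V. \tag{1}$$
*Moreover, for every $u\in W$ and every set $H$ with $|H|\ge n-f$,*
$$V\le\Phi_H(\ell(u))+\tfrac\Lambda2\|u-z\|^2-\tfrac\Lambda2\big(1-\tfrac1k\big)\|u-z^+\|^2. \tag{2}$$

The proof is in Appendix A.4.

#### A.1.2. Completing the proof of Theorem 1

**Proof.** Let $u\in W$ attain $\Phi^*$, and put $r_t=\|u-z_t\|$. In round $t$, Assumption 1 gives, for every honest $i$,
$$F_i(w_t)\le\ell_i(w_t)+\tfrac L2\|w_t-z_t\|^2,\qquad \ell_i(u)\le F_i(u)-\tfrac\mu2r_t^2. \tag{3}$$
The first inequality and (1) give $\Phi_{H\setminus D_t}(F(w_t))\le V_t$. The second inequality and (2) give
$$V_t-\Phi^*\le\tfrac{L-\mu}2\big(r_t^2-\gamma r_{t+1}^2\big).$$
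Multiply by $\gamma^t$, with $0^0=1$, and sum over $t$. The right side telescopes, so
$$\Big(\min_tV_t-\Phi^*\Big)\sum_{t<T}\gamma^t\le\tfrac{L-\mu}2R^2 .$$
This is the first bound.

If $\gamma\ge1$, the sum is at least $T$. If $\gamma<1$, then
$$\frac1{\sum_{t<T}\gamma^t}=1-\gamma+\frac{\gamma^T}{\sum_{t<T}\gamma^t}\le1-\gamma+\frac1T,$$
and $(L-\mu)(1-\gamma)=L/k-\mu$. This gives the second bound.

It remains to round the messages. Suppose each honest report is within $\delta$ of the true tangent, uniformly on $W$. Then each inequality in (3) loses $\delta$, and the error bound grows by $2\delta$.

The tangents at $z\in W$ and at a rounded point $\tilde z$ differ on $W$ by at most $2LR\|z-\tilde z\|+\frac L2\|z-\tilde z\|^2$. Their coefficients have size $O(2^B)$. So $O(d(B+\log d))$ bits per message suffice for fixed $L,R,\delta$, and longer messages are cut off. Take $\delta=\varepsilon/4$ and $T=\lceil LR^2/\varepsilon\rceil$. □

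### A.2. The proof of Theorem 2

#### A.2.1. Key lemmas

We use the following published result.

**Lemma 2** *(Multiparty set disjointness [4]).* *Let $p\ge2$ players hold sets $X_1,\dots,X_p\subseteq[N]$. They are promised one of two cases: the sets are pairwise disjoint, or one index lies in all of them and they are otherwise pairwise disjoint. Every randomized blackboard protocol that decides the case with probability at least $2/3$ uses $\Omega(N/p^2)$ bits.*

Shared randomness changes this bound by at most a constant factor and an additive $O(\log(pN))$ [14].

We identify a word $c\in[q]^s$ with the set $\{(v,c_v):v\in[s]\}\subseteq[s]\times[q]$.

**Lemma 3** *(A code with short lists).* *For all $k\ge1$ and $\theta\in(0,1)$ there is an integer $q\ge2$ with the following property. For every $s\ge1$ and $N=2^{(k+2)s}$, there are words $c^1,\dots,c^N\in[q]^s$ such that*
$$J(A)=\{j:|A\cap c^j|>\theta s\}$$
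*has at most $q$ elements for every $A\subseteq[s]\times[q]$ with $|A|\le(k+2)s$.*

**Lemma 4** *(A covering family).* *Let $1\le s\le f$, $\eta\in(0,1)$ and $\nu=\lceil\ln(6f/s)/\eta\rceil$. There are nonempty sets $\Gamma_1,\dots,\Gamma_f\subseteq[s]$ of size at most $\nu$, any $s$ of which cover all but at most $\eta s$ elements of $[s]$.*

Both lemmas are standard probabilistic constructions. Their proofs are in Appendices A.5 and A.6.

#### A.2.2. Completing the proof of Theorem 2

**Proof.** *Parameters.* Put $\varepsilon_0=E(k)-\varepsilon>0$. Choose $\theta\in(0,1/6]$ so small that
$$\frac{4\theta LR^2}{k}+\frac1\tau\ln\frac1{1-\theta}<\varepsilon_0. \tag{4}$$
Put $s=\lceil\Delta/(k+1)\rceil$, so $s\le f$. Take $q$, $N$ and the words $c^j$ from Lemma 3. Take $\nu$ and the sets $\Gamma_r$ from Lemma 4 with $\eta=\theta/q$. Define
$$Q=q^\nu,\qquad p=\Big\lceil\frac{q+1}\theta\Big\rceil,\qquad \alpha=\frac{(1-\theta)R}{\sqrt s},\qquad\beta=\frac{\theta R}{\sqrt f},\qquad\xi=\frac{\eta}{Q+1}.$$
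The numbers $\theta,q,\eta,p$ do not depend on $f$ or $\Delta$.

*Models.* A model is $w=(x,y)$. It has a coordinate $x_{v,a}$ for each $(v,a)\in[s]\times[q]$. It has a coordinate $y_{r,\sigma}$ for each $r\in[f]$ and each $\sigma\in[q]^{\Gamma_r}$.

For a word $c$, let $u^c$ be the following model. Its $x$-part is $\alpha\mathbf 1_c$. Its coordinate $y_{r,\sigma}$ equals $\beta$ if $\sigma=c|_{\Gamma_r}$, and $0$ otherwise. Then $\|u^c\|\le(1-\theta)R+\theta R=R$.

*Guard clients.* A guard has loss $\frac\mu2\|w\|^2+M\phi(w)$, where $\phi$ is a linear form and $M$ is fixed below. The guards form $f$ blocks. Block $r$ contains:

- one *selector* for each $\sigma\in[q]^{\Gamma_r}$, with $\phi=y_{r,\sigma}/\beta$;
- $k+1$ identical *links* for each $v\in\Gamma_r$ and $a\in[q]$, with
$$\phi=\frac{x_{v,a}}{\alpha}-\sum_{\sigma:\,\sigma_v=a}\frac{y_{r,\sigma}}{\beta}.$$

The number of guards is $n_0\le f(Q+(k+1)\nu q)\le(k+2)fQ$.

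*Core clients.* Let $X_1,\dots,X_p\subseteq[N]$ be an input to Lemma 2. Let $K_h$ be the convex hull of $0$ and the vectors $\alpha\mathbf 1_{c^j}$ with $j\in X_h$. Group $h\in[p]$ consists of $n_0+m$ clients, each with loss
$$G_h(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2\,\mathrm{dist}(x,K_h)^2+\frac{L\alpha}k\Big(\alpha s-\sum_{v,a}x_{v,a}\Big).$$
Thus $n=n_0+p(n_0+m)$. Put
$$U=\frac{LR^2}{2k}+\frac{\ln n}\tau,\qquad M=\frac U\xi .$$

Half the squared distance to a closed convex set is convex and $1$-smooth. So all the losses satisfy Assumption 1.

We have $Q\le q(6f/s)^{(\ln q)/\eta}$, $f/s\le(k+1)f/\Delta$ and $d\le sq+fQ$. This gives the stated bounds on $n$ and $d$. All values and gradients at $0$ are polynomial in $f$, so $B=O(\log f)$.

*The reduction.* Suppose a protocol attains error $\varepsilon$. The $p$ players simulate it. Player $h$ plays group $h$, and the guards and the server need no input. From the output $\hat w=(\hat x,\hat y)$ they form
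$$A=\{(v,a):\hat x_{v,a}>\eta\alpha\}.$$
If $|A|>(k+2)s$, they answer "disjoint". Otherwise each player announces which indices of $J(A)$ it holds, at a total cost of at most $pq$ bits. They answer "intersecting" exactly when some index of $J(A)$ is held by all.

On disjoint inputs the answer is always correct. Now suppose that $j^*$ lies in every $X_h$, and put $c=c^{j^*}$. Declare the $f$ selectors $(r,c|_{\Gamma_r})$ to be the attackers. They follow the protocol, so this choice does not change the execution.

At $u^c$, the form of every honest guard vanishes, and so do the last two terms of every $G_h$. Hence
$$\Phi^*\le\frac{\mu R^2}2+\frac{\ln n}\tau .$$
With probability at least $2/3$, there is therefore a set $D\subseteq H$ with $|D|\le m$ and
$$\Phi_{H\setminus D}(F(\hat w))\le\Phi^*+\varepsilon\le U-\varepsilon_0. \tag{5}$$
Assume (5). Every client in $H\setminus D$ has loss at most $U$, so
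$$\phi(\hat w)\le\xi\quad\text{for every guard in }H\setminus D. \tag{6}$$
We show in two steps that the players answer correctly.

*Step 1: $|A\setminus c|\le(k+\theta)s$.*

Call a block *light* if it contains at most $k$ members of $D$. At most $m/(k+1)=f-\Delta/(k+1)$ blocks are not light. So at least $s$ blocks are light.

Let block $r$ be light, let $v\in\Gamma_r$, and let $(v,a)\in A$ with $a\ne c_v$. One of the $k+1$ links for $(r,v,a)$ lies outside $D$. By (6),
$$\sum_{\sigma:\,\sigma_v=a}\frac{\hat y_{r,\sigma}}\beta\ge\frac{\hat x_{v,a}}\alpha-\xi>\eta-\xi=Q\xi .$$
The sum has at most $Q$ terms, so some selector $(r,\sigma)$ with $\sigma_v=a$ has $\phi(\hat w)>\xi$. This selector is honest because $a\ne c_v$. By (6), it lies in $D$.

Different symbols $a$ give different selectors of block $r$. So position $v$ contributes at most $k$ elements to $A\setminus c$.

By Lemma 4, at most $\eta s$ positions lie in no light block. They contribute at most $q\eta s=\theta s$ elements in total. This proves Step 1. In particular, $|A|\le(k+2)s$ and $|J(A)|\le q$.

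*Step 2: $j^*\in J(A)$.*

Suppose not. Then $|A\cap c|\le\theta s$, so $|A|\le(k+2\theta)s$. By the promise, each index in $J(A)$ lies in at most one $X_h$. So all but at most $q$ groups satisfy $X_h\cap J(A)=\emptyset$.

Fix such a group and put $\zeta=\frac\alpha k\mathbf 1_A$. Every $x'\in K_h$ satisfies $\langle \zeta,x'\rangle\le\theta\alpha^2s/k$. The inequality $\frac12\|g\|^2\ge\langle \zeta,g\rangle-\frac12\|\zeta\|^2$ therefore gives
$$\tfrac12\|\hat w\|^2\ge\langle \zeta,\hat x\rangle-\tfrac12\|\zeta\|^2,\qquad \tfrac12\mathrm{dist}(\hat x,K_h)^2\ge\langle \zeta,\hat x\rangle-\tfrac12\|\zeta\|^2-\frac{\theta\alpha^2s}k .$$
Substitute these into $G_h$. The term $L\langle \zeta,\hat x\rangle$ cancels the coordinates in $A$ of the linear term. The other coordinates of $\hat x$ sum to at most $sq\eta\alpha=\theta s\alpha$. Hence
$$G_h(\hat w)\ge\frac{L\alpha^2s}k\Big(1-\frac{|A|}{2ks}-2\theta\Big)\ge\frac{L(1-\theta)^2R^2}k\Big(\frac12-3\theta\Big)\ge\frac{LR^2}k\Big(\frac12-4\theta\Big).$$

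The guards, the set $D$ and the exceptional groups contain at most $(q+1)(n_0+m)\le\theta n$ clients in total. So at least $(1-\theta)n$ clients of $H\setminus D$ obey the last bound. By (4),
$$\Phi_{H\setminus D}(F(\hat w))\ge\frac{LR^2}k\Big(\frac12-4\theta\Big)+\frac{\ln((1-\theta)n)}\tau>U-\varepsilon_0 .$$
This contradicts (5) and proves Step 2.

*Counting bits.* The players solve the problem of Lemma 2. So the protocol uses at least $\Omega(N/p^2)-O(\log(pN))-pq$ bits. Here $N=2^{(k+2)s}\ge2^{\Delta+s}$, and $p,q$ are constants. The bound exceeds $2^\Delta$ once $\Delta$ is larger than a constant. □

### A.3. The proof of Theorem 3

**Proof.** Consider one phase. Put $\Lambda_t=La_t/A_t$, so that $a_t\Lambda_t=L\beta_t$.

*The certificate is valid.* We have $w_t-c_t=\frac{a_t}{A_t}(x_t-z_{t-1})$. For honest $i$, smoothness at $c_t$ and the inequality $\ell_i\le F_i$ give
$$A_tF_i(w_t)\le A_{t-1}F_i(w_{t-1})+a_t\Big[\ell_i(x_t)+\frac{\Lambda_t}2\|x_t-z_{t-1}\|^2\Big].$$
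Let $D=\bigcup_tD_t$, so $|D|\le b^2f$. Divide by $A_t$ and apply $\Phi_{H\setminus D}$. Convexity, monotonicity and (1) give
$$A_t\Phi_{H\setminus D}(F(w_t))\le A_{t-1}\Phi_{H\setminus D}(F(w_{t-1}))+a_tV_t .$$
Hence $\Phi_{H\setminus D}(F(w_b))\le\bar V$.

*The certificate is small.* Let $u\in W$ attain $\Phi^*$. By (2) and Assumption 1 at $c_t$,
$$a_t(V_t-\Phi^*)+\frac\mu2a_t\|u-c_t\|^2\le\frac{L\beta_t}2\|u-z_{t-1}\|^2-\frac{L\beta_{t+1}}2\|u-z_t\|^2 .$$
For $t\le b$ we have $\beta_t\ge1/e$, so
$$\sqrt{A_t}-\sqrt{A_{t-1}}\ge\frac{a_t}{2\sqrt{A_t}}=\frac{\sqrt{\beta_t}}2\ge\frac1{2\sqrt e}.$$
Thus $A_b\ge b^2/(4e)$. Sum over $t$, divide by $A_b$, and use convexity of the squared norm:
$$\bar V-\Phi^*+\frac\mu2\|u-\bar c\|^2\le\frac{2eL}{b^2}\|u-z_0\|^2. \tag{7}$$
With $z_0=0$ this proves the first claim.

*Restarts.* For $b=\lceil5\sqrt\kappa\rceil$ we have $b\le6\sqrt\kappa$ and $2eL/b^2\le\mu/4$. Let $r_j$ be the distance from $u$ to the starting point of phase $j=0,1,\dots$, and let $\bar V_j$ be its certificate. Then (7) gives
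$$\bar V_j-\Phi^*\le\tfrac\mu4\big(r_j^2-2r_{j+1}^2\big).$$
Multiplying by $2^j$ and summing over $j<J$ proves the second claim. □

### A.4. Proof of Lemma 1

**Proof.** *Step 2 is possible.* If $k=1$, then $\Lambda'=0$, and neither $\Psi_S$ nor $x_S$ depends on $y$. Put all the mass of $\lambda$ on one minimizing coalition $S$, and take $y=x_S$.

Let $k\ge2$. Each $\Psi_S$ is concave. Its defining minimum is over a compact set and has a unique minimizer. By Danskin's theorem, $\Psi_S$ is differentiable with gradient $\Lambda'x_S(y)$.

The strongly concave function $\min_S\Psi_S(y)-\frac{\Lambda'}2\|y\|^2$ has a maximizer $y$. At that point, $\Lambda'y$ is a convex combination of the gradients of the minimizing functions $\Psi_S$. This gives $\lambda$.

The points $w$ and $z^+$ are convex combinations of points of $W$, so they lie in $W$. Each coalition omits $f$ clients, so $|D|\le kf$.

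*Inequality (1).* Draw $S_1,\dots,S_k$ independently from $\lambda$. Since $\mathbb Ex_S=y$,
$$\mathbb E\|\bar x\|^2=\tfrac1k\mathbb E\|x_S\|^2+\big(1-\tfrac1k\big)\|y\|^2 .$$
The expectation of the quantity in step 3 is therefore
$$\mathbb E\Big[\Phi_S(\ell(z+x_S))+\frac\Lambda{2k}\|x_S\|^2\Big]+\frac{\Lambda'}2\|y\|^2=\min_S\Psi_S(y)-\Lambda'\|y\|^2+\frac{\Lambda'}2\|y\|^2=V.$$
So the chosen tuple has value at most $V$. The set $[n]\setminus D$ lies in every $S_j$, and $\ell$ is affine. Convexity and monotonicity give
$$\Phi_{[n]\setminus D}(\ell(w))\le\frac1k\sum_j\Phi_{S_j}(\ell(z+x_{S_j})),$$
and (1) follows.

*Inequality (2).* Choose a coalition $S\subseteq H$, and substitute $x=u-z$ in the definition of $\Psi_S(y)$:
$$V\le\Phi_H(\ell(u))+\frac\Lambda{2k}\|x\|^2+\Lambda'\langle y,x\rangle-\frac{\Lambda'}2\|y\|^2 .$$
The last three terms equal $\frac\Lambda2\|x\|^2-\frac{\Lambda'}2\|x-y\|^2$, and $x-y=u-z^+$. □

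### A.5. Proof of Lemma 3

**Proof.** Choose $q$ so large that $\big(e(k+2)/(\theta q)\big)^\theta\le4^{-(k+2)}$. Draw the words independently and uniformly.

Fix $A$ with $|A|\le(k+2)s$. The size $|A\cap c^j|$ is a sum of independent indicators with mean $|A|/q\le(k+2)s/q$. By the Chernoff bound, it exceeds $\theta s$ with probability at most
$$\Big(\frac{e(k+2)}{\theta q}\Big)^{\theta s}\le N^{-2}.$$
There are at most $2^{qs}$ sets $A$. The probability that one of them has $|J(A)|\ge q+1$ is at most
$$2^{qs}N^{q+1}N^{-2(q+1)}<1. \qquad\square$$

### A.6. Proof of Lemma 4

**Proof.** Let each $\Gamma_r$ consist of $\nu$ independent uniform samples from $[s]$. A fixed choice of $s$ of these sets misses a fixed set of more than $\eta s$ positions with probability at most $e^{-\eta\nu s}\le(s/(6f))^s$.

There are at most $(ef/s)^s2^s$ such pairs of choices. The total failure probability is at most $(2e/6)^s<1$. □

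## References

[1] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk, Robust distributed learning: tight error bounds and breakdown point under data heterogeneity, in: Proc. of NeurIPS, 2023.

[2] N. Alon, J. Bruck, J. Naor, M. Naor, R.M. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, IEEE Trans. Inf. Theory 38 (1992) 509–516.

[3] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, in: Proc. of ICML, 2020.

[4] Z. Bar-Yossef, T.S. Jayram, R. Kumar, D. Sivakumar, An information statistics approach to data stream and communication complexity, J. Comput. Syst. Sci. 68 (2004) 702–732.

[5] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: Proc. of STOC, 2014.

[6] R. Gaucher, A. Dieuleveut, H. Hendrikx, From inexact gradients to Byzantine robustness: acceleration and optimization under similarity, arXiv:2602.03329, 2026.

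[7] N. Gupta, N.H. Vaidya, Fault-tolerance in distributed optimization: the case of redundancy, in: Proc. of PODC, 2020.

[8] S.P. Karimireddy, L. He, M. Jaggi, Byzantine-robust learning on heterogeneous datasets via bucketing, in: Proc. of ICLR, 2022.

[9] T. Li, A. Beirami, M. Sanjabi, V. Smith, Tilted empirical risk minimization, in: Proc. of ICLR, 2021.

[10] H. Lin, V. Mirrokni, D.P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

[11] S. Liu, N.H. Vaidya, Byzantine fault-tolerant min-max optimization, arXiv:2205.14881, 2022.

[12] M. Mohri, G. Sivek, A.T. Suresh, Agnostic federated learning, in: Proc. of ICML, 2019.

[13] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[14] I. Newman, Private vs. common random bits in communication complexity, Inf. Process. Lett. 39 (1991) 67–71.

[15] N. Nisan, The communication complexity of approximate set packing and covering, in: Proc. of ICALP, 2002.

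[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[17] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010) 2807–2832.

[18] L. Su, N.H. Vaidya, Byzantine multi-agent optimization: Part I, arXiv:1506.04681, 2015.

[19] T. Sun, J. Liu, X. Wei, Z. Fang, W. Chen, Q. Yang, X. Zhang, FUSE: fairness-aware update screening against Byzantine exploitation in q-fair federated learning, arXiv:2610.20264, 2026.

[20] H. Zeng, T. Zhou, Y. Guo, Z. Cai, F. Liu, Towards value-sensitive and poisoning-proof model aggregation for federated learning on heterogeneous data, J. Parallel Distrib. Comput. 196 (2025) 104994.

[21] G. Zhou, P. Xu, Y. Wang, Z. Tian, H-nobs: achieving certified fairness and robustness in distributed learning on heterogeneous datasets, in: Proc. of NeurIPS, 2023.
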